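# Every Dyck pair is an anchor of some Multiple Context-Free Grammar

Claude

*Autonomous unpublished manuscript*

## Abstract

Two terminals form a Dyck pair of a language if they are balanced like brackets in every string. They form an anchor of a grammar if one production introduces them together and no other production uses them. We show that every Dyck pair of a multiple context-free language is an anchor of some grammar for that language, and that string probabilities can be preserved. This follows from a general theorem: if the leaves of each derivation tree can be paired subject to a finite-state constraint, then a single grammar generates one such pairing for each tree. The theorem is sharp in three respects. The dimension may have to grow without bound, well-nestedness may have to be abandoned, and pairs cannot be replaced by triples.

## 1 Introduction

Two words can depend on each other in two senses. The dependency is distributional if each occurrence of one must be answered by an occurrence of the other. It is derivational if the grammar introduces both in one step. A learner observes the first kind and would like to infer the second. Clark (2021) builds on this inference a strong learning algorithm for a class of well-nested multiple context-free grammars (MCFGs; Seki et al., 1991). He shows that every anchor is a Dyck pair, notes that a Dyck pair need not be an anchor of the given grammar, and imposes conditions under which the anchors can be recovered.

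This leaves a question about the language itself. Is a Dyck pair always an anchor of *some* grammar? More generally, suppose that each sentence, taken separately, can be divided into licensed pairs and single words. Must there be one grammar that generates the language in that way? The divisions of different sentences need have nothing in common, and the partner of a word may lie arbitrarily far from it in the derivation.

Earlier work mostly fixes the dependencies in advance. Knuth (1967) and Berstel and Boasson (2002) study when a context-free grammar can introduce each bracket with its nested partner. Becker et al. (1992) ask which formalisms can generate prescribed dependencies, and show that those of scrambling are beyond MCFGs. Maneth and Seidl (2018) show how to decide whether all outputs of a monadic second-order tree-to-string transduction are balanced. The closest result we know is that of Yuyama (2026). For a surjective homomorphism $\psi:\Sigma^*\to\mathbb Z^k$, he constructs a family of well-nested grammars for subsets of $\psi^{-1}(0)$ such that each well-nested language in $\psi^{-1}(0)$ is contained in one of their languages. For MIX, these grammars introduce $a$, $b$ and $c$ together. That result concerns letter counts, whereas our constraints may also involve order and tree structure.

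We answer both questions positively, for all MCFGs. The main step uses Tutte's theorem on matchings to choose the pairs so that only boundedly many leave any constituent. We then show that the natural strengthenings are false. In particular there is a tree-adjoining language whose Dyck pair cannot be generated with its nested matching by any MCFG.

## 2 Definitions

We write $\Sigma$ for a finite alphabet and $z^R$ for the reversal of a string $z$. Languages generated by grammars do not contain the empty string, and every terminal is assumed to occur in some string.

### 2.1 Grammars

Each nonterminal of an MCFG has a positive *dimension* and generates tuples of that many nonempty strings. The start symbol $S$ has dimension 1. A *lexical* production has the form $A(a_1,\dots,a_k)$ with each $a_i\in\Sigma$. Every other production has the form
$$A(f_1,\dots,f_k)\leftarrow B_1(\mathbf x_1),\dots,B_j(\mathbf x_j).$$
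Here the $f_i$ are nonempty strings of variables, and $f_1\cdots f_k$ contains each variable exactly once, with the variables of each $\mathbf x_i$ in their original order. The number $j$ is the *rank* of the production. The dimension and rank of a grammar are the largest that occur in it.

A grammar is *well-nested* if no production has variables of two different $\mathbf x_i$ in the alternating order $x\cdots y\cdots x'\cdots y'$. We assume that every production is used in some derivation and that each string has finitely many derivations.

**Definition 1.** The *lexicon* of a grammar is the set of strings $a_1\cdots a_k$ for which it has a lexical production $A(a_1,\dots,a_k)$. A tuple of distinct terminals $(a_1,\dots,a_k)$ is an *anchor* if the only production using any of them is a single production $A(a_1,\dots,a_k)$.

**Definition 2** (Clark, 2021). Distinct terminals $(a,a')$ are a *Dyck pair* of $L$ if every string of $L$ has equally many of each, and none of its prefixes has more $a'$ than $a$.

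A tuple of two or more distinct terminals is a *Dyck tuple* if each two consecutive entries form a Dyck pair. The *nested matching* of a Dyck pair is the usual matching of brackets.

### 2.2 Derivation trees

Each leaf of a derivation tree contributes a set of positions of the derived string, which we call a *block*. The partition into blocks is the *linking* of the derivation. The set of positions contributed by a subtree is a *constituent*.

In a weighted grammar each production has a positive weight. The weight of a tree is the product over its nodes, and the weight of a string is the sum over its trees. If the string weights sum to 1 we call the grammar probabilistic. The usual renormalisation then makes the weights of each nonterminal's productions sum to 1, without changing the weight of any complete derivation.

A grammar is *plain* if its lexicon consists of single letters, so that leaves and positions can be identified. Any grammar can be made plain without changing its dimension or its string weights. Replace each $A(a_1,\dots,a_k)$ with $k\ge2$ by
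$$A(x_1,\dots,x_k)\leftarrow N_{a_1}(x_1),\dots,N_{a_k}(x_k),$$
where the new productions $N_a(a)$ have weight 1.

### 2.3 Examples

In these examples, a terminal written inside a non-lexical production abbreviates a nonterminal that generates only that terminal.

**Example 1.** For $m\ge1$ let $L_m=a^m B_m^*\,a'^m$, where
$$B_m=\{a'z_1\cdots a'z_m\,\#\,z_m^Ra\cdots z_1^Ra \mid z_i\in\{0,1\}^*\}.$$
This language is context-free, since $X_1$ generates $B_m$ under the rules
$$X_i\to a'Z_ia,\qquad Z_i\to 0Z_i0\mid 1Z_i1\mid X_{i+1}\quad(1\le i\le m),\qquad X_{m+1}\to\#.$$
Erasing the other letters leaves strings $(a^ma'^m)^N$, so $(a,a')$ is a Dyck pair. The rules for $B_m$ introduce $a'$ before $a$, which is the wrong order for an anchor.

**Example 2.** For $u\in\{0,1,a\}^*$, let $\bar u$ be $u^R$ with each $a$ replaced by $a'$. The language
$$L_\times=\{u\,\#\,a^m\,\#\,\bar u\,\#\,a'^m\mid u\in\{0,1,a\}^*,\ m\ge0\}$$
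has the Dyck pair $(a,a')$. It is generated by the following well-nested grammar of dimension 2:
$$\begin{aligned}
&A(\#,\#), && A(sx_1,x_2\bar s)\leftarrow A(x_1,x_2)\quad(s\in\{0,1,a\}),\\
&B(x_1,x_2\#)\leftarrow A(x_1,x_2), && B(x_1a,x_2a')\leftarrow B(x_1,x_2),\\
&S(x_1x_2)\leftarrow B(x_1,x_2).
\end{aligned}$$

## 3 The problem

We allow any finite-state condition on which words may be generated together. It may refer to their order, to the material between them, or to structural relations such as c-command.

**Definition 3.** Let $G$ be plain. A *constraint* is a deterministic bottom-up finite tree automaton that reads derivation trees of $G$ with some leaves marked. A nonempty set of leaves is *admissible* if the tree is accepted with exactly those leaves marked. The constraint is *binary* if admissible sets have at most two elements. A *cover* of a tree is a partition of its leaves into admissible sets, again called blocks.

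A finite set $T$ of nonempty strings gives a constraint in which a set of positions is admissible when it spells a member of $T$. The state at a node is the tuple derived there with its unmarked letters erased, or a rejecting state if there are more marks than the longest member of $T$ allows. We say that $L$ *fits* $T$ if each of its strings can be partitioned into subsequences belonging to $T$. This is clearly necessary for $L$ to have a grammar with lexicon contained in $T$.

Suppose that every tree has a cover. We would like to delay each letter until its whole block lies in the current constituent, and then introduce the block at once. A nonterminal can only hold places for boundedly many delayed letters.

**Definition 4.** Given a cover, a leaf below a node $v$ is *pending at $v$* if its block contains a leaf not below $v$. The *width* of the cover is the largest number of leaves pending at one node.

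We therefore need covers whose width is bounded independently of the tree.

## 4 Narrow covers

### 4.1 Cutting a derivation into pieces

Fix a plain grammar $G$ and a binary constraint under which every derivation tree has a cover. The *type* of a node $v$ consists of:

- its nonterminal;
- the state reached at $v$ when nothing is marked;
- the set of states at $v$ that lead to acceptance when nothing outside its subtree is marked.

There are finitely many types. For each type that occurs, fix a derivation tree with as few leaves as possible that has a node of this type. That node splits the tree into a *standard context* and a *standard subtree*. Let $C$ be the largest number of leaves in these fixed trees.

**Lemma 1.** Let $E$ be a set of non-root nodes of a derivation tree. Cut the tree into pieces by deleting the edge above each node of $E$. Then there are disjoint admissible sets, each lying within one piece, that contain all but at most $2C|E|$ of the leaves.

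*Proof.* Consider a piece incident with $j$ deleted edges. Replace each subtree cut off below it by the standard subtree of the same type. If its top node is in $E$, also replace the context above it by the standard context. The result is a derivation tree with at most $Cj$ leaves outside the piece.

A set of leaves within the piece is admissible in the new tree exactly when it was in the old one. Indeed, marking it gives the same state at the top node, and the same states there lead to acceptance.

Take a cover of the new tree and keep the blocks that lie within the piece. The remaining leaves of the piece are paired with distinct leaves outside it, so there are at most $Cj$ of them. Each deleted edge is incident with two pieces, and summing gives the bound. □

Lemma 1 leaves some words uncovered, and its choice of pairs depends on $E$. We need a single complete cover that is good at all nodes together.

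### 4.2 A lemma on matchings

Let $H$ be a graph whose vertices are the leaves of a finite rooted tree with more than one node. Write $X_v$ for the set of leaves below $v$. The *classes at $v$* partition $X_v$, with two vertices in the same class when they have the same neighbours outside $X_v$. These are the classes familiar from the theory of clique-width. We regard classes at different nodes as different objects.

Each class at $v$ lies inside one class at the parent of $v$. Between two classes at distinct siblings, either all edges are present or none are.

We use Tutte's theorem in the following form. Let $b$ assign a nonnegative integer to each vertex of a graph. A *$b$-matching* gives the edges nonnegative integer weights whose sum at each vertex $x$, called its *load*, is at most $b(x)$. Its *deficit* is the sum over all $x$ of $b(x)$ minus the load.

For a set $U$ of vertices, let $I(U)$ be the set of isolated vertices of the graph with $U$ deleted. Let $o_b(U)$ count the other components of that graph whose total $b$-value is odd. Put
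$$\delta_b(U)=b(I(U))+o_b(U)-b(U).$$
Every $b$-matching has deficit at least $\delta_b(U)$. This is because each unit of $b(I(U))$, and one unit in each odd component, must either be supplied by an edge from $U$ or be missing. Conversely, if $\delta_b(U)\le0$ for all $U$, there is a $b$-matching of deficit zero (Tutte, 1952; Schrijver, 2003, ch. 31).

**Lemma 2.** Let $K$ be a positive even integer. Suppose that for every set $E$ of internal non-root nodes, $H$ has a matching that misses at most $K|E|$ vertices and has no edge leaving any $X_v$ with $v\in E$. Then $H$ has a perfect matching in which, for every node $v$, at most $K$ vertices of each class at $v$ are matched outside $X_v$.

*Proof.* We build an auxiliary graph $H^*$. For each class $\alpha$ at a non-root node it has a vertex $\alpha^+$. If that node is internal it also has a vertex $\alpha^-$. Its edges are:

- $\alpha^-\alpha^+$, whenever both vertices exist;
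- $\alpha^+\gamma^-$, when $\gamma$ is the class containing $\alpha$ at the parent node and the parent is not the root;
- $\alpha^+\beta^+$, when $\alpha$ and $\beta$ are adjacent classes at distinct siblings.

Let $\kappa$ assign a nonnegative even *capacity* to each internal non-root node. Set $b_\kappa(\alpha^\pm)=\kappa(v)$ for a class $\alpha$ at such a node $v$, and $b_\kappa(\alpha^+)=1$ for the class at a leaf.

*From $H$ to $H^*$.* Given a matching of $H$ and a class $\alpha$ at $v$, let $f_\alpha$ count the vertices of $\alpha$ matched outside $X_v$. Suppose that $f_\alpha\le\kappa(v)$ at all internal non-root nodes. Give $\alpha^-\alpha^+$ weight $\kappa(v)-f_\alpha$. Give $\alpha^+\gamma^-$ the number of vertices of $\alpha$ matched outside the parent's subtree. Give $\alpha^+\beta^+$ the number of matching edges between $\alpha$ and $\beta$. Every vertex at an internal node then has full load, so this is a $b_\kappa$-matching whose deficit is the number of missed vertices of $H$.

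*From $H^*$ to $H$.* Given a $b_\kappa$-matching of deficit zero, let $f_\alpha$ be $\kappa(v)$ minus the weight of $\alpha^-\alpha^+$, or 1 if $v$ is a leaf. We work up the tree, maintaining that exactly $f_\alpha$ vertices of each class $\alpha$ at $v$ are unmatched once $v$ has been processed.

To process a node, match as many unmatched vertices between classes $\alpha,\beta$ of its children as the weight of $\alpha^+\beta^+$. The full load at $\alpha^+$ shows that there are enough vertices, and that the number left in $\alpha$ is the weight of $\alpha^+\gamma^-$. The full load at $\gamma^-$ shows that these numbers sum to $f_\gamma$. At the root none are left. We obtain a perfect matching in which $f_\alpha\le\kappa(v)$ vertices of $\alpha$ are matched outside $X_v$, for each internal non-root $v$.

*Tutte's condition.* It now suffices to show that $\delta_{b_\kappa}(U)\le0$ for every $U$ when all capacities equal $K$. Fix $U$ and let $\kappa$ vary. Since capacities are even, $o_{b_\kappa}(U)$ does not depend on $\kappa$. Hence
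$$\delta_{b_\kappa}(U)=\delta_0-\sum_v c_v\,\kappa(v). \tag{1}$$
Here $\delta_0$ is a constant, and $c_v$ is the number of vertices $\alpha^\pm$ at $v$ that lie in $U$, minus the number that lie in $I(U)$. If one of $\alpha^-,\alpha^+$ is in $I(U)$, the other is in $U$. So each $c_v$ is a nonnegative integer.

Let $E=\{v\mid c_v>0\}$. First take capacity 0 on $E$ and $2|V(H)|$ elsewhere. Then (1) equals $\delta_0$, and the hypothesis supplies a $b_\kappa$-matching of deficit at most $K|E|$. Thus $\delta_0\le K|E|$. With every capacity equal to $K$, (1) is therefore at most $\delta_0-K|E|\le0$. □

### 4.3 Bounding the width

Return to the grammar and constraint of section 4.1. Let $q\ge1$ be a bound on the number of states obtainable at any one node by marking a single leaf below it that belongs to some admissible pair. The number of states of the automaton is one such bound.

**Lemma 3.** Every derivation tree has a cover of width at most $4Cq$.

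*Proof.* We deal with singletons by the usual doubling device. Attach two new leaves $x^0,x^1$ below each leaf $x$. In $H$, join $x^i$ to $y^i$ when $\{x,y\}$ is an admissible pair, and join $x^0$ to $x^1$ when $\{x\}$ is admissible.

Using the sets from Lemma 1 in both copies verifies the hypothesis of Lemma 2 with $K=4C$. The resulting perfect matching induces a cover on copy 0, with $\{x\}$ a block when $x^0$ is matched to $x^1$.

If marking $x$ and marking $y$ give the same state at $v$, then $x^0$ and $y^0$ lie in the same class at $v$. The pending leaves therefore lie in at most $q$ classes, with at most $4C$ in each. □

## 5 Generating the covers

The passage from bounded width and monadic second-order (MSO) definability to a grammar is a familiar one; see for example Aiswarya et al. (2025). We give a construction because we must control the linking and the weights. We use the theorem that a set of finite ranked trees is MSO-definable if and only if a deterministic bottom-up finite automaton recognises it, with effective translations (Thatcher and Wright, 1968).

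**Lemma 4.** Let $G$ be a plain weighted grammar of dimension $d$. Suppose that, under some constraint, not necessarily binary, every derivation tree has a cover of width at most $W$. Then one can select a cover of each tree, by an MSO formula, and construct a weighted MCFG $G'$ with the following property.

> For each string $w$ and partition $\mathcal B$ of its positions, the derivations of $w$ in $G'$ with linking $\mathcal B$ have the same total weight as the derivations of $w$ in $G$ with selected cover $\mathcal B$.

Each string $t$ of length at least two in the lexicon of $G'$ comes from exactly one production, whose nonterminal we call $N_t$. All other nonterminals have dimension at most $d+W$.

*Proof.* Given a cover, define the *shape* of a node as follows. Take the tuple derived there, keep the pending letters, and replace each maximal run of other letters within a component by one symbol $*$. A block of size at least two is *completed* at the lowest node above all its leaves.

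Label each node with its production, its shape, the shapes of its children, and the blocks completed there. These blocks are described as disjoint sets of letter occurrences in the children's shapes. For width at most $W$ there are finitely many labels. The labellings that encode partitions are exactly those obeying four local conditions:

- A leaf with letter $a$ has shape $a$ or $*$.
- The root has shape $*$.
- Each node records its children's shapes correctly, and each completed block meets at least two children.
- The shape of an internal node results from applying its production to the children's shapes, replacing the letters of completed blocks by stars, and merging adjacent stars.

A pending letter can be traced up the tree using these labels, so the relation of lying in the same block is MSO-definable. So is the admissibility of all blocks. Order the labels, and compare two encodings of the same derivation at the first node, in preorder, where they differ. Select the cover with the least encoding. Being the least encoding of a cover is again an MSO property, so a deterministic bottom-up automaton recognises the selected encodings. We arrange that its states remember the shape, and discard states and transitions unused in accepting runs.

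Each state whose shape contains a star becomes a nonterminal, with one component per star. There are at most $d+W$ stars. Each transition into such a state $p$ gives a production for $p$.

At a leaf with letter $a$, this production is $p(a)$, with the original weight. At an internal node, its right-hand side consists of the children's states that contain stars, together with one occurrence of $N_t$ for each completed block spelling $t$. To obtain its left-hand side:

1. In the children's shapes, write the corresponding variable for each star and for each letter of a completed block.
2. Apply the original production.
3. Cut the components at the letters still pending, and discard those letters and any empty pieces.

This uses every variable once and in order. The nonterminal $N_t$ has just one production, which introduces the letters of $t$ with weight 1.

The weight of the production at an internal node is the original weight multiplied by one factor for each child state without stars. That factor is the total weight of the labelled subtrees reaching the state. The sum is finite, since those subtrees have at most $W$ leaves. Merge identical productions by adding their weights, and add a start symbol with a production of weight 1 leading to each accepting state.

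By induction on the tree, a state generates exactly the non-pending parts of the labelled subtrees that reach it, linked by their completed blocks and with their total weights. At the root nothing is pending. Each derivation of $G$ has exactly one accepted encoding, with exactly one run, which gives the stated property. □

Lemmas 3 and 4 give the main result.

**Theorem 1.** Let $G$ be a plain weighted MCFG of dimension $d$, with a binary constraint under which every derivation tree has a cover. Then an MSO formula selects one cover of each tree, and a weighted MCFG of dimension at most $d+4Cq$ generates exactly the strings of $G$ linked by their selected covers. It gives every string the same weight as $G$ does.

**Corollary 1.** Let $T$ be a set of strings of length one or two. A multiple context-free language $L$ has a grammar with lexicon contained in $T$ if and only if it fits $T$. In that case, every distribution with support $L$ that is defined by a probabilistic MCFG is also defined by one with lexicon contained in $T$. It is decidable from a grammar for $L$ whether $L$ fits $T$.

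*Proof.* For the first two claims, make the grammar plain and apply Theorem 1. For the third, the proof of Lemma 4 shows that the trees having a cover of width at most $W$ form an effectively regular set. So we can test whether a given $W$ suffices for all trees. Search in parallel for such a $W$ and for a tree with no cover. By Lemma 3, one of the searches succeeds. □

**Corollary 2.** Let $G$ be a weighted MCFG, and take any collection of pairwise disjoint Dyck tuples of its language. Some weighted MCFG with the same string weights has all of them as anchors.

If $G$ is plain of dimension $d$, and each nonterminal is used in deriving some string of length at most $C$, then a single Dyck pair can be made an anchor in dimension at most $d(1+8C)$.

*Proof.* For one pair, let $T$ consist of $aa'$ and all single letters other than $a$ and $a'$. The nested matching shows that the language fits $T$. For the automaton of section 3, the type of a node depends only on its nonterminal, because an unmarked context cannot reorder marked letters. Marking one $a$ or $a'$ gives at most $2d$ states at a node. Theorem 1 therefore applies with $q=2d$, and $N_{aa'}(a,a')$ is the only production using either letter.

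In general, apply Lemma 3 separately to each consecutive pair of each tuple, and let $W$ bound all the widths. Joining the resulting matchings along shared positions gives blocks that spell the tuples. Let all other positions be singletons. If a node splits a block, it splits one of its consecutive pairs. So each node splits at most $|\Sigma|W$ blocks, and the width is at most $|\Sigma|^2W$. Now apply Lemma 4. □

## 6 Limits

We now prove lower bounds that hold against every grammar for a language. Throughout, $G$ has dimension $d$ and rank at most $r$, where $r\ge2$.

A *break* of a constituent $X$ is a pair of adjacent positions of which exactly one lies in $X$. There are at most $2d$ breaks. An interval that contains no break lies wholly inside or wholly outside $X$, and so does every block.

Suppose that a set $Z$ of at least two positions meets each block at most once. Then some constituent $X$ satisfies
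$$|Z|/(2r)<|X\cap Z|\le |Z|/2. \tag{2}$$
To find it, descend from the root, always to a child with the most positions of $Z$, until at most half remain.

### 6.1 Templates and tracks

A *template* is a string of terminals and slots, with the slots grouped into pairs. An *$\ell$-filling* puts a string from $\{0,1\}^\ell$ in each slot. It is *good* if paired slots receive reversals of each other. A language *enforces* the template if, for all $\ell\ge1$, the $\ell$-fillings it contains are exactly the good ones.

The next lemma is a counting argument in the style of the interchange lemma of Ogden et al. (1985).

**Lemma 5.** If the language of $G$ enforces a template, then some good filling has a derivation in which no constituent contains one slot and is disjoint from its partner.

*Proof.* Choose a good $\ell$-filling uniformly at random. Its length is $n=O(\ell)$. Fix a slot and a nonterminal $A$. Fix intervals for the components of $A$ whose union contains that slot and misses its partner. Fix also the contents of all other pairs of slots.

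At most one content $z$ of the chosen slot allows a derivation with an $A$-node spanning these intervals. If $z'\ne z$ did too, we could put the subtree from the first derivation into the context from the second. The result would be a filling in the language with $z$ in one slot and $z'^R$ in its partner, which is impossible.

Each choice of slot, nonterminal and intervals thus has probability at most $2^{-\ell}$ of occurring in some derivation. There are $O(n^{2d})$ choices, so for large $\ell$ some good filling avoids them all. □

**Lemma 6.** Take a derivation as in Lemma 5 in which each block contains at most one $a$. Suppose its string contains:

1. $N>4dr$ disjoint intervals, called *rows*, each containing exactly $m$ occurrences of $a$ and together containing all of them;
2. pairwise disjoint intervals, called *cells*, arranged in $m$ disjoint sequences called *tracks*, such that each row contains a cell of every track.

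Suppose also that any two consecutive cells of a track either meet a common block or contain the two slots of a pair, one in each. Then $d\ge m/2$.

*Proof.* Choose $X$ by (2), with $Z$ the set of occurrences of $a$. Both $X$ and its complement contain more than $2dm$ of these occurrences. At most $2d$ rows contain a break. So some row is wholly inside $X$ and some row is wholly outside.

If no cell of a track contained a break, consecutive cells would lie on the same side of $X$, because of their common block or their paired slots. But every track has a cell inside $X$ and a cell outside it. Each of the $m$ tracks therefore contains a break, and $m\le2d$. □

### 6.2 Dimension

**Theorem 2.** Every MCFG for the context-free language $L_m$ in which $(a,a')$ is an anchor has dimension at least $m/2$, whatever its rank.

*Proof.* Take $N>4dr$ and the template with $N-1$ factors from $B_m$, with paired slots for each $z_i$ and $z_i^R$. The language enforces this template, so Lemma 5 applies.

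The rows are the initial $a^m$ and the parts of the factors that follow $\#$. The cells are the letters of the initial $a^m$, the letters of the final $a'^m$, and all the intervals $a'z_i$ and $z_i^Ra$.

With other letters erased, the string is $(a^ma'^m)^N$. Each $a'$ is linked to an earlier $a$. By induction from the left, each run of $a$ is linked bijectively to the next run of $a'$. Following these links and the slot pairs alternately gives $m$ disjoint tracks, each visiting every row. Lemma 6 completes the proof. □

The plain grammar for $L_m$ obtained from Example 1 has $d=1$ and $C\le4m+3$. So the linear dependence on $C$ in Corollary 2 is optimal up to a constant factor.

### 6.3 Well-nestedness

**Theorem 3.** No MCFG for $L_\times$ makes each pair of the nested matching of $(a,a')$ a block in every derivation. Consequently $(a,a')$ is not an anchor of any well-nested MCFG for $L_\times$, of any dimension.

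*Proof.* Suppose that $G$ links by the nested matching. Take $m>2d$, $N>4dr$ and $n=(N-1)m$. The language enforces the template
$$z_1a\cdots z_na\ \#\ a^m\ \#\ a'z_n^R\cdots a'z_1^R\ \#\ a'^m.$$
For $i\le n$, let $F_i$ be the cell $z_ia$ and $F_i'$ the cell $a'z_i^R$. Let $F_{n+1},\dots,F_{n+m}$ be the letters of the middle $a^m$.

Paired slots join $F_i$ to $F'_i$. The $a'$ in $F_i'$ is the $(i+m)$th from the right, so the nested matching joins $F_i'$ to $F_{i+m}$. This gives the tracks
$$F_i,\ F'_i,\ F_{i+m},\ F'_{i+m},\ \dots,\ F_{i+n}\qquad(1\le i\le m).$$
Take as rows the intervals $F_{jm+1}\cdots F_{jm+m}$ for $0\le j<N$. Lemmas 5 and 6 give $m\le2d$, a contradiction.

In a well-nested grammar two blocks cannot alternate, since the variables of their lowest common production would then alternate. The only noncrossing matching of the $a$ with the $a'$ in $a^ka'^k$ is the nested one. This proves the second claim. □

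### 6.4 Triples

Corollary 2 allows long tuples when they have no letters in common. Once they may share letters, the result fails at length three. The last part of the proof adapts an idea of Alecu et al. (2022), who show that suitable binary and ternary trees cannot be glued together with bounded treewidth.

**Theorem 4.** There are a context-free language $L$ and a set $T$ of strings of length at most three such that $L$ fits $T$, but no MCFG for $L$ has its lexicon contained in $T$.

*Proof.* For a string $u$, let $D_u$ be the least language that contains $u$ and is closed under
$$x_1,\dots,x_k\ \mapsto\ [\,z\,x_1\cdots x_k\,z^R\,]\qquad(k\ge1,\ z\in\{0,1\}^*).$$
This language is context-free. Put $L=g\,D_{caa'}\,D_{ebb'}\,g'$. Let $T$ consist of the two digits, the two square brackets, the string $ce$, and
$$aa',\ aca',\ ga',\ gca',\ ag',\qquad bb',\ beb',\ gb',\ geb',\ bg'.$$
With digits and square brackets erased, a string of $L$ has the form $g(caa')^n(ebb')^mg'$, where $n,m\ge1$.

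*$L$ fits $T$.* Suppose $n\ge m$. Pair each $e$ with a different $c$, and each $b$ with the adjacent $b'$. Pair $g$ with the first $a'$, the $i$th $a$ with the $(i+1)$st $a'$ for $i<n$, and the last $a$ with $g'$. The $i$th $c$ now lies between the $i$th $a'$ and its partner, so it can join their block if it is still unused. The case $m\ge n$ is symmetric.

*If $n=m$, every such partition pairs all the $c$ with all the $e$.* The block of $g$ contains an $a'$ or a $b'$. Suppose it contains an $a'$. Then every $b'$ shares a block with an earlier $b$, and by induction from the left this is the adjacent $b$. No $e$ can join these blocks, so every $e$ lies in a block $ce$. Since $n=m$, so does every $c$. The other case is symmetric.

*There is no grammar.* Suppose $G$ generates $L$ with lexicon contained in $T$. For $h\ge1$, form a template from two trees, placed between $g$ and $g'$:

- a complete binary tree of height $h$, with $(caa')^{3^h}$ at each leaf;
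- a complete ternary tree of height $h$, with $(ebb')^{2^h}$ at each leaf.

Each internal node encloses its children between two *flanks* $[z$ and $z^R]$, with its own pair of slots. The language enforces this template, and $n=m=6^h$.

Take a derivation from Lemma 5. Choose a constituent $X$ by (2), with $Z$ the set of occurrences of $c$. Since the $c$ and $e$ are paired, $X$ contains the same proportion $\mu_h\in[1/(2r),1/2]$ of each.

Consider either template tree, and let $p\in\{2,3\}$ be its branching factor. The *material* of a node is its two flanks, or its whole interval if it is a leaf. Call a node *touched* if its material contains a position of a break of $X$. At most $4d$ nodes are touched. Colour a node 1 if the first position of its material is in $X$, and 0 otherwise.

By Lemma 5, all the material of an untouched node lies on one side of $X$, as do the positions adjacent to it. So if a node and all its children are untouched, they have the same colour. A touched node affects only its own family and its parent's, each with at most three edges. Hence at most $24d$ edges join nodes of different colours.

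The colour of a leaf is the colour of the root plus the changes along the path to it. Averaging over the leaves shows that the proportion coloured 1 lies in the set $Y_p$ of sums of $24d+1$ elements of
$$\{0\}\cup\{\pm p^{-i}\mid i\ge0\}.$$
This proportion differs from $\mu_h$ by at most $4d\,p^{-h}$, the share of the touched leaves.

The displayed set is compact, so $Y_p$ is compact, and it does not depend on $h$. Any limit point $\mu$ of the sequence $(\mu_h)$ therefore belongs to both $Y_2$ and $Y_3$. Its denominator divides both a power of 2 and a power of 3, so it is an integer. But $1/(2r)\le\mu\le1/2$, a contradiction. □

## 7 Discussion

The proof of Lemma 1 works for blocks of any bounded size, with a larger constant. Thus the derivations of any plain grammar for the language of Theorem 4 can also be covered piece by piece with few omissions. What fails for triples is Lemma 2, which combines these separate covers into one.

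**Language acquisition.** By Corollary 1, whether a lexicon of words and word pairs is compatible with the distribution of a probabilistic MCFG depends only on the support of that distribution. If the lexicon fits each sentence, the probabilities cannot refute it. Theorems 2 and 3 show that a bound on dimension, or well-nestedness, can refute it. These restrictions therefore give empirical content to the claim that a Dyck pair is an anchor.

**Future work.** Our construction does not anchor the other nonterminals, so it does not place a language in the learnable class of Clark (2021). We have also made no attempt to keep the new grammar small. We do not know how to characterise the Dyck pairs that have a well-nested anchoring, or the lexicons with longer entries for which Corollary 1 holds.

**Conclusion.** For MCFGs, any finite-state system of pairwise dependencies that can be satisfied sentence by sentence can be generated by a single grammar, with the same probabilities. The corresponding statement for dependencies among three words is false, even for context-free languages.
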